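\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Lower Bounds for Fitting Periodic Streams to Vessel Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic schedule for a waterway lock is computed from a periodic description of the traffic. To obtain such a description, Golak, Grigoriev, van Lent and van der Zanden match $n$ observed arrivals to $k$ regular streams with minimum total deviation. They solve this periodic matching problem by enumeration, state a running time of $O(n^k)$, and leave its complexity open.

We show that, under the Strong Exponential Time Hypothesis, the problem cannot be solved in $O(n^{k-1-\varepsilon})$ time for any fixed $k\geq 3$ and $\varepsilon>0$. The bound holds for almost regular traffic in which only $n^{\delta}$ vessels arrive early, for any fixed $\delta>0$. On these instances it is essentially tight, since we solve them in $O(n^{k-1+\delta})$ time.

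We further prove that the problem is W[1]-hard with parameter $k$, also when the periodicities are prescribed and only the offsets are sought. When $k$ is part of the input, deciding whether a perfect fit exists is strongly NP-complete. Hence no polynomial-time algorithm has a finite approximation ratio unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}
A lock that repeats a fixed pattern of operations is easy to run, and skippers can plan around it. Recorded traffic, however, does not repeat. Golak, Grigoriev, van Lent and van der Zanden~\cite{golak} therefore proceed in two steps. They first replace the recorded arrivals by a few regular streams, and then optimise the lock operations for these streams. The first step is the \emph{periodic matching problem}.

This step is expensive. In their experiments, fitting four streams to fifty vessels takes close to fifty minutes, and the computational cost keeps them from studying longer time spans. In this work, we ask how much of that cost a better algorithm could save.

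\paragraph{Related Literature.}
Scheduling a single lock for a given list of vessels can be done in polynomial time, as shown by Passchyn et al.~\cite{passchyn}. The periodic matching problem was introduced in~\cite{golak}, where its complexity is posed as an open problem. We are not aware of any earlier lower bound. Theorem~3 of~\cite{golak} states that $n$ vessels can be matched to $k$ streams in $O(n^k)$ time. The algorithm combines $O(n^{k-1})$ choices of periodicities with $O(n^k)$ choices of offsets and spends linear time on each combination. We can therefore confirm only the bound $O(n^{2k})$, and we compare our results with both figures.

Two neighbouring problems have been studied. Heath~\cite{heath} proved that covering a set of integers with $k$ arithmetic progressions is weakly NP-complete. Bliznets, Nederlof and Szil\'agyi~\cite{bliznets} gave fixed-parameter algorithms for this problem and proved strong NP-completeness of a variant modulo a prime. Their progressions may start and stop anywhere, whereas a stream spans the whole time interval. Bringmann et al.~\cite{bringmann} consider the cheapest matching between two point sets when one set may be translated. On the line, they give a near-linear algorithm for sets of equal size and a conditional quadratic lower bound for sets of different sizes. Their lower bound with a growing exponent requires growing dimension. Our two point sets lie on the line and have equal size.

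We use several known ideas. Encoding truth values by residues modulo small primes goes back to Stockmeyer and Meyer~\cite{stockmeyer} and is familiar in periodic scheduling, see Baruah, Rosier and Howell~\cite{baruah}. Splitting the variables of a formula into blocks to obtain a tight exponent follows P\u{a}tra\c{s}cu and Williams~\cite{patrascu}. Expressing a clique through forbidden boxes is in the spirit of Chan~\cite{chan}.

\paragraph{Our Results.}
Our main result is that, under the Strong Exponential Time Hypothesis, no algorithm solves the periodic matching problem in $O(n^{k-1-\varepsilon})$ time, for any fixed $k\geq3$ and $\varepsilon>0$ (Theorem~\ref{thm:seth}). The running time stated in~\cite{golak} can thus be improved by at most a factor $n^{1+o(1)}$, and the best possible exponent lies between $k-1$ and $2k$. The hard instances are almost regular: the vessels follow an evenly spaced timetable, cut off at the end of the time interval, except that at most $n^\delta$ of them are slightly early. Here $\delta>0$ is arbitrary. We solve such instances in $O(n^{k-1+\delta})$ time (Theorem~\ref{thm:upper}), so for them the exponent $k-1$ cannot be raised independently of $\delta$.

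The main obstacle is that the objective only sees how many points all streams together place before a given time. It cannot address an individual stream. We show that a few early vessels force the streams to carry distinct arithmetic labels. Further early vessels then use these labels to forbid any chosen combination of residues of the stream frequencies. For fixed $k$, the labels cost only a polylogarithmic factor, and this is why the exponent is tight.

We then examine two other routes to a faster algorithm. One may hope to enumerate only the periodicities and to compute the offsets efficiently. However, the problem is W[1]-hard with parameter $k$, both as it stands and with prescribed periodicities (Theorems~\ref{thm:w1} and~\ref{thm:offsets}). One may also settle for an approximate fit. However, when $k$ is part of the input, deciding whether the optimal cost is zero is strongly NP-complete. This excludes every approximation ratio in polynomial time unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:zero}).

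\medskip
Section~\ref{sec:regular} defines the problem and solves the almost regular instances. Section~\ref{sec:seth} proves the main lower bound. Section~\ref{sec:param} treats the parameterized complexity, and Section~\ref{sec:zero} treats perfect fits. Section~\ref{sec:conclusions} lists the questions that remain.

\paragraph{Preliminaries.}
We write $\{x\}=x-\lfloor x\rfloor$ for the \emph{fractional part} of $x$. The bracket $[\mathcal P]$ equals $1$ if the statement $\mathcal P$ holds and $0$ otherwise. A \emph{composition} of $N$ is a vector of $k$ positive integers with sum $N$. Running times count arithmetic operations on integers of logarithmic length.

The \emph{Exponential Time Hypothesis} (ETH) asserts that, for some $\eta>0$, \textsc{3-Sat} on $v$ variables cannot be solved in $O(2^{\eta v})$ time. The \emph{Strong Exponential Time Hypothesis} (SETH) asserts that for every $\eta>0$ there is a $d$ such that $d$-\textsc{Sat} cannot be solved in $O(2^{(1-\eta)v})$ time~\cite{ip}. Deciding whether a graph on $V$ vertices has a clique of size $h$ is W[1]-hard with parameter $h$. Under ETH, it cannot be done in $f(h)V^{o(h)}$ time for any computable function $f$~\cite{chen,cygan}. Deciding whether a cubic graph has an independent set of a given size is NP-complete~\cite{gj}. Finally, for every integer $x\geq25$ there is a prime strictly between $x$ and $6x/5$~\cite{nagura}.

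\section{Matching almost regular arrivals}\label{sec:regular}
This section introduces the instances on which the main lower bound is proved. Section~\ref{sec:def} gives the definitions. Section~\ref{sec:structure} determines optimal offsets for these instances, and Section~\ref{sec:algorithm} derives an algorithm.

\subsection{Problem definition}\label{sec:def}
An instance consists of a positive integer $T$, integer arrival times $1\leq t_1\leq\dots\leq t_n\leq T$, and a number of streams $k\leq n$. A \emph{solution} $\Gamma$ consists of a composition $(n_1,\dots,n_k)$ of $n$ and real numbers $\mu_1,\dots,\mu_k$. Stream $i$ has \emph{frequency} $n_i$, \emph{periodicity} $\lambda_i=T/n_i$ and \emph{offset} $\mu_i$, where $1\leq\mu_i\leq\lambda_i$ is required. Its \emph{matching points} are $\mu_i+\ell\lambda_i$ for $0\leq\ell<n_i$.

The vessels are matched bijectively to the matching points, and each vessel pays the distance to its point. Let $\tau_1\leq\dots\leq\tau_n$ be all matching points, with multiplicity. On the line, matching in sorted order is optimal, so the cost of $\Gamma$ is
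\[
C(\Gamma)=\sum_{j=1}^n|t_j-\tau_j|.
\]
The \emph{periodic matching problem} asks for the minimum cost, denoted by $\OPT$.

Let $F(y)$ and $M(y)$ count the arrivals and the matching points in $[0,y]$. Then $\tau_b\leq y$ if and only if $M(y)\geq b$. Moreover, $|F(y)-M(y)|$ is the number of indices $j$ for which exactly one of $t_j$ and $\tau_j$ is at most $y$. Hence
\begin{equation}\label{eq:integral}
C(\Gamma)=\int_0^T|F(y)-M(y)|\,dy.
\end{equation}

Suppose that $T=nH$ for a positive integer $H$. The \emph{regular time} of vessel $j$ is
\[
r_j=\min\{(j+k)H,\,T\},
\]
and the vessel is \emph{early} if $t_j<r_j$. The instance is \emph{almost regular} if $jH\leq t_j\leq r_j$ for all $j$, and every early vessel has $r_j\leq T/2$.

\subsection{Characterizing optimal solutions}\label{sec:structure}
We call a solution \emph{aligned} if $\mu_i=\lambda_i$ for all $i$. When $T=nH$, every composition of $n$ defines a feasible aligned solution. For $0\leq y\leq T$, it satisfies
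\begin{equation}\label{eq:aligned}
M(y)=\sum_{i=1}^k\left\lfloor\frac{n_iy}{T}\right\rfloor
\qquad\text{and thus}\qquad
\frac yH-k<M(y)\leq\frac yH .
\end{equation}
It follows that
\begin{equation}\label{eq:window}
jH\leq\tau_j\leq r_j\qquad\text{for all }j.
\end{equation}
We define $C_0=\sum_jt_j-T(n+k)/2$, which depends only on the instance.

\begin{lemma}\label{lem:aligned}
Every almost regular instance has an aligned optimal solution. Every aligned solution $\Gamma$ of such an instance satisfies
\[
C(\Gamma)=C_0+2\sum_{j\text{ early}}\max\{\tau_j-t_j,\,0\}.
\]
In other words, the early arrivals act as due dates for the matching points.
\end{lemma}
\begin{proof}
Let $\Gamma$ be any solution, and let $\Gamma'$ be the aligned solution with the same frequencies, with matching points $\tau'_j$ and counting function $M'$. Then
\[
M(y)-M'(y)=\sum_{i=1}^k[y\in E_i],\qquad\text{where }
E_i=\bigcup_{\ell=0}^{n_i-1}\bigl[\mu_i+\ell\lambda_i,\,(\ell+1)\lambda_i\bigr).
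\]
Let $y\geq T/2$. Every vessel with $t_j\leq y$ has $r_j\leq y$, whether it is early or not, and so $\tau'_j\leq y$ by~\eqref{eq:window}. Hence $F(y)\leq M'(y)\leq M(y)$. Passing from $\Gamma$ to $\Gamma'$ therefore lowers the integrand of~\eqref{eq:integral} by exactly $M(y)-M'(y)$. For $y<T/2$, it raises the integrand by at most this amount. Writing $|\cdot|$ for total length, we obtain
\[
C(\Gamma)-C(\Gamma')\geq\sum_{i=1}^k\Bigl(\bigl|E_i\cap[T/2,T]\bigr|-\bigl|E_i\cap[0,T/2]\bigr|\Bigr).
\]
The set $E_i$ consists of equally long final segments of the $n_i$ periods of stream $i$. If $n_i$ is even, the $i$-th term is zero. If $n_i$ is odd, only the middle period contributes. Its midpoint is $T/2$, so at least half of its final segment lies after $T/2$. Thus $C(\Gamma')\leq C(\Gamma)$.

In an aligned solution, the points of stream $i$ sum to $T(n_i+1)/2$. Hence $\sum_j(t_j-\tau_j)=C_0$. The formula follows from $|t_j-\tau_j|=t_j-\tau_j+2\max\{\tau_j-t_j,0\}$, because by~\eqref{eq:window} the last term vanishes unless $j$ is early.
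\end{proof}

\subsection{Algorithm}\label{sec:algorithm}
The algorithm evaluates the formula of Lemma~\ref{lem:aligned} for each composition of $n$ and returns the best one.

\begin{theorem}\label{thm:upper}
For fixed $k\geq2$, an almost regular instance with $e$ early vessels can be solved in $O((e+1)n^{k-1})$ time.
\end{theorem}
\begin{proof}
\emph{Time complexity.} We find $C_0$ and the early vessels in $O(n)$ time. There are at most $n^{k-1}$ compositions. By~\eqref{eq:window}, the point $\tau_j$ lies in $[jH,r_j]$, and this interval contains at most $\sum_i(kn_i/n+1)=2k$ matching points. We obtain $\tau_j$ in constant time by sorting these points and counting the earlier ones with one division per stream.

\medskip\noindent\emph{Correctness.} All aligned solutions are examined, and one of them is optimal by Lemma~\ref{lem:aligned}.
\end{proof}

\section{Encoding satisfiability in the frequencies}\label{sec:seth}
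We now show that, under SETH, the enumeration of compositions is essentially unavoidable. Section~\ref{sec:tests} uses early vessels to impose inequalities on the frequencies. Section~\ref{sec:labels} uses such inequalities to address individual streams, and Section~\ref{sec:reduction} gives the reduction.

\subsection{Imposing tests with early vessels}\label{sec:tests}
For an integer vector $m=(m_1,\dots,m_k)$, let
\[
\Phi_m(x)=\sum_{i=1}^k\{m_ix\}.
\]
This function has period $1$ and does not depend on the order of the entries of $m$. For rational numbers $x$ and $\beta$, an \emph{upper test} is the condition $\Phi_m(x)\leq\beta$, and a \emph{lower test} is the condition $\Phi_m(x)\geq\beta$. The \emph{denominator} of a test is that of $x$.

\begin{lemma}\label{lem:tests}
Let $2\leq k\leq N$, and let $c$ tests with denominators at most $D$ be given. We can either establish that no composition of $N$ passes all tests, or construct an almost regular instance with $k$ streams such that
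\begin{itemize}
\item[(i)] $n=4N$, $H=8D$, and at most $k(c+1)$ vessels are early;
\item[(ii)] $\OPT=C_0$ if some composition of $N$ passes all tests, and $\OPT\geq C_0+2$ otherwise.
\end{itemize}
The time needed is $N$ times a polynomial in the binary encoding length of the given data.
\end{lemma}
\begin{proof}
Let $T=nH$ and $P=T/4=NH$. All solutions in this proof are aligned. If $x$ has denominator at most $D$, then a matching point $\ell T/n_i$ either equals $xP$ or has distance at least $T/(4Dn)=2$ from it. We refer to this as \emph{separation}.

A \emph{deadline} is a pair of integers $(y,b)$ with $1\leq y\leq P$, and a solution \emph{meets} it if $M(y)\geq b$. The first deadline is $(P,N)$. Since $M(P)=\sum_i\lfloor n_i/4\rfloor$, it is met if and only if $n_i=4m_i$ for a composition $m$ of $N$. We add one deadline for each test, in such a way that the solution with frequencies $4m_i$ meets it exactly when $m$ passes the test.

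For an upper test, we may assume $0<x\leq1$. We take $y=\lceil xP\rceil$ and $b=\lceil Nx-\beta\rceil$. By separation,
\[
M(y)=M(xP)=\sum_i\lfloor m_ix\rfloor=Nx-\Phi_m(x),
\]
so $M(y)\geq b$ is equivalent to $\Phi_m(x)\leq\beta$.

For a lower test, we may assume $0\leq x<1$. We take $y=\lceil(1-x)P\rceil-2$ and $b=\lceil N(1-x)-k+\beta\rceil$. Here $y\geq P/D-2\geq1$. By separation, $M(y)$ counts the matching points strictly before $(1-x)P$. Hence
\[
M(y)=\sum_i\bigl(\lceil m_i(1-x)\rceil-1\bigr)=N(1-x)-k+\Phi_m(x),
\]
so $M(y)\geq b$ is equivalent to $\Phi_m(x)\geq\beta$. For all three kinds of deadline, separation also shows that no aligned solution has a matching point in $(y,y+1]$.

We discard the deadlines with $b\leq0$. If a deadline has $b>y/H$, then it cannot be met by~\eqref{eq:aligned}, and we report that no composition passes all tests. Otherwise, let $t_j$ be the minimum of $r_j$ and of all values $y$ for which there is a deadline $(y,b)$ with $b\geq j$.

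These times are non-decreasing integers with $jH\leq t_j\leq r_j$. If vessel $j$ is early, then some deadline satisfies $j\leq b\leq y/H<j+k$. Thus each deadline makes at most $k$ vessels early. An early vessel also has $j\leq P/H=N$, and so $r_j\leq(N+k)H\leq T/2$. The instance is therefore almost regular and satisfies~(i).

A solution that meets all deadlines has $\tau_j\leq t_j$ for all $j$, by~\eqref{eq:window} and the definition of $t_j$. A solution that misses a deadline $(y,b)$ has $\tau_b>y+1\geq t_b+1$. Now~(ii) follows from Lemma~\ref{lem:aligned}.
\end{proof}

\subsection{Labelling the streams}\label{sec:labels}
Let $q_1,\dots,q_k$ be distinct primes larger than $k$. We call an integer vector $m$ \emph{labelled} if $m_i\equiv[i=j]\pmod{q_j}$ for all $i$ and $j$.

\begin{lemma}\label{lem:labels}
Let $N\equiv1\pmod{q_j}$ for all $j$, and let $\sigma=\sum_j1/q_j$. A composition $m$ of $N$ passes the tests
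\[
\Phi_m(1/q_j)\leq1/q_j\quad(1\leq j\leq k)
\qquad\text{and}\qquad
\Phi_m(-\sigma)\geq k-1
\]
if and only if it is labelled after reordering its entries.
\end{lemma}
\begin{proof}
The $j$-th upper test says that the remainders of the entries modulo $q_j$ sum to at most $1$. Their sum is congruent to $1$. The test therefore holds exactly when one entry has remainder $1$ and all others have remainder $0$.

Assume that this is the case for every $j$, and let $J_i$ be the set of indices $j$ with $m_i\equiv1\pmod{q_j}$. Every $j$ lies in exactly one of these sets. Note that $0<\sigma<1$. Thus $\{-m_i\sigma\}$ equals $1-\sum_{j\in J_i}1/q_j$ if $J_i$ is non-empty, and $0$ otherwise. Hence $\Phi_m(-\sigma)$ is the number of non-empty sets $J_i$ minus $\sigma$. The lower test holds exactly when all $k$ sets are non-empty, that is, when each has one element.
\end{proof}

\begin{lemma}\label{lem:exclude}
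Let $Q$ be a positive integer with $kQ\leq\min_jq_j$, and let $z\in\mathbb Z^k$. There is a lower test with denominator at most $Qq_1\cdots q_k$ that a labelled vector $m$ fails if and only if $m_i\equiv z_i\pmod Q$ for all $i$. In other words, one test forbids exactly one combination of residues.
\end{lemma}
\begin{proof}
Let $b_i=\lceil-z_iq_i/Q\rceil$. Then $b_i/q_i=-z_i/Q+\eta_i$ with $0\leq\eta_i<1/q_i\leq1/(kQ)$. Let
\[
x=\frac1Q+\sum_{j=1}^k\frac{b_j}{q_j}.
\]
If $m$ is labelled, then $m_ix$ and $m_i/Q+b_i/q_i$ differ by an integer. Therefore
\[
\{m_ix\}=\frac{(m_i-z_i)\bmod Q}{Q}+\eta_i .
\]
Since $\sum_i\eta_i<1/Q$, the test $\Phi_m(x)\geq1/Q$ fails exactly when all $k$ remainders are zero.
\end{proof}

\subsection{Reduction}\label{sec:reduction}
Each of the first $k-1$ frequencies stores one block of variables. The last frequency completes the sum.

\begin{lemma}\label{lem:sat}
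Fix $k\geq2$ and $d\geq3$. Given a $d$-CNF formula on $v$ variables, in $2^{v/(k-1)+o(v)}$ time we can either establish that it is unsatisfiable, or construct an almost regular instance with $k$ streams such that
\begin{itemize}
\item[(i)] $2^{v/(k-1)}\leq n\leq T\leq2^{v/(k-1)+o(v)}$;
\item[(ii)] $H$ and the number of early vessels are bounded by a polynomial in $\log n$;
\item[(iii)] $\OPT=C_0$ if the formula is satisfiable, and $\OPT\geq C_0+2$ otherwise.
\end{itemize}
\end{lemma}
\begin{proof}
Let $w=\lceil v/(k-1)\rceil$. Let $p_1,\dots,p_g$ be the first $g$ primes, where $g$ is minimal with $\sum_{a\leq g}\lfloor\log_2p_a\rfloor\geq w$, and let $W$ be their product. We give each variable its own triple $(i,a,\ell)$ with $1\leq i<k$, $1\leq a\leq g$ and $0\leq\ell<\lfloor\log_2p_a\rfloor$. An integer vector $m$ \emph{encodes} the assignment that sets this variable to the binary digit of weight $2^\ell$ in $m_i\bmod p_a$. Every assignment is encoded by some choice of these remainders.

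Let $q_1,\dots,q_k$ be the $k$ smallest primes larger than $kp_g^d$, let $R$ be their product, and let $N=kRW+1$. We start with the tests of Lemma~\ref{lem:labels}. For a clause, let $Q\leq p_g^d$ be the product of the distinct primes $p_a$ used by its variables. Whether the assignment encoded by $m$ satisfies the clause depends only on $m$ modulo $Q$. For each $z\in\{0,\dots,Q-1\}^k$ that falsifies the clause, we add the test of Lemma~\ref{lem:exclude}. Having done this for every clause, we apply Lemma~\ref{lem:tests} with $D=Rp_g^d$.

\medskip\noindent\emph{Time complexity.} We have $g\leq w$, so $p_g=O(w\log w)$ by Chebyshev's bound. Since $\lfloor\log_2p_a\rfloor$ tends to infinity, we also have $g=o(w)$. The minimality of $g$ gives
\[
w\leq\log_2W\leq w+\log_2p_g+g=w+o(w).
\]
By Bertrand's postulate, $q_j\leq2^kkp_g^d$. There are $O(v^d)$ distinct clauses, and each contributes at most $p_g^{dk}$ tests. Hence $R$, $D$ and the number of tests are polynomial in $v$. Since $n=4N$ and $H=8D$, this gives~(i), (ii) and the running time.

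\medskip\noindent\emph{Correctness.} Suppose that a composition of $N$ passes all tests. By Lemma~\ref{lem:labels}, we may reorder it so that it is labelled, and it still passes all tests. By Lemma~\ref{lem:exclude}, the assignment that it then encodes falsifies no clause.

Conversely, take a satisfying assignment. The primes $p_a$ and $q_j$ are all distinct. For each $i<k$, the Chinese remainder theorem gives an $m_i\in\{1,\dots,RW\}$ that has the remainders modulo $p_1,\dots,p_g$ required by the assignment, and satisfies $m_i\equiv[i=j]\pmod{q_j}$ for all $j$. Let $m_k=N-\sum_{i<k}m_i$. This number is positive, and $m_k\equiv1-[j<k]=[j=k]\pmod{q_j}$. Thus $m$ is a labelled composition of $N$ that passes all tests. Lemma~\ref{lem:tests} now gives~(iii).
\end{proof}

\begin{theorem}\label{thm:seth}
Assume SETH, and fix $k\geq3$ and $\varepsilon,\delta>0$. No algorithm solves the periodic matching problem with $k$ streams in $O(n^{k-1-\varepsilon})$ time. This holds even for almost regular instances with $T\leq n^{1+\delta}$ and at most $n^\delta$ early vessels.
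\end{theorem}
\begin{proof}
Suppose that there is such an algorithm. We may assume $\varepsilon\leq1$, so that $k-1-\varepsilon\geq1$. Fix any $d\geq3$. For large $v$, the instance of Lemma~\ref{lem:sat} satisfies the stated restrictions. Constructing it, solving it and comparing $\OPT$ with $C_0$ decides $d$-\textsc{Sat} in time
\[
2^{(k-1-\varepsilon)v/(k-1)+o(v)}=O\bigl(2^{(1-\eta)v}\bigr),\qquad\text{where }\eta=\frac{\varepsilon}{2(k-1)}.
\]
Since $\eta$ does not depend on $d$, this contradicts SETH.
\end{proof}

The theorem remains true if solutions may use at most $k$ streams. With fewer than $k$ streams, the matching points sum to at most $T(n+k-1)/2$. The cost is then at least $C_0+T/2$, so Lemma~\ref{lem:sat}(iii) is unaffected.

\section{Parameterizing by the number of streams}\label{sec:param}
The algorithm of~\cite{golak} enumerates both frequencies and offsets. In this section, we show that each of these two choices is W[1]-hard by itself. Section~\ref{sec:thresholds} prepares a common starting point. Sections~\ref{sec:freq} and~\ref{sec:offsets} treat the frequencies and the offsets.

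\subsection{Threshold systems}\label{sec:thresholds}
A \emph{threshold system} has variables $y_1,\dots,y_{4h}$. Variable $i$ has a \emph{colour} $\chi(i)\in\{1,2,3,4\}$, and each colour is used $h$ times. Every clause has one of the forms
\[
\bigvee_{i\in J}(y_i\geq a_i)\qquad\text{or}\qquad\bigvee_{i\in J}(y_i\leq a_i),
\]
where the indices in $J$ have distinct colours.

\begin{lemma}\label{lem:threshold}
Given a graph on $\{1,\dots,V\}$ and an integer $2\leq h\leq V$, we can construct in polynomial time a threshold system with $4h$ variables and thresholds in $\{1,\dots,V+1\}$ that has the following properties. If the graph has a clique of size $h$, the system has a solution with values in $\{1,\dots,V\}$. Otherwise, it has no real solution.
\end{lemma}
\begin{proof}
We create $h$ left slots and $h$ right slots, each with two variables $y$ and $\bar y$. The colour of a variable records its side and whether it carries a bar. Each slot receives the clauses $(y\leq V)$ and $(\bar y\leq V)$, and the clauses $(y\leq a)\vee(\bar y\leq V-a)$ for $1\leq a<V$.

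Consider left slot $s$ with variables $y,\bar y$ and right slot $s'$ with variables $y',\bar y'$. A pair of vertices $(a,b)$ is \emph{forbidden} for these slots if $s=s'$ and $a\neq b$, or if $s\neq s'$ and $ab$ is not an edge. For each forbidden pair, we add the clause
\[
(y\geq a+1)\vee(\bar y\geq V+2-a)\vee(y'\geq b+1)\vee(\bar y'\geq V+2-b).
\]
A clique $z_1,\dots,z_h$ gives a solution by setting $y=z_s$ and $\bar y=V+1-z_s$ in both slots with index~$s$.

Conversely, take a real solution. Assign to each slot the least positive integer $z$ with $y\leq z$. The clauses of the slot imply $z\leq V$ and $\bar y\leq V+1-z$. If two slots were assigned a forbidden pair, the corresponding clause would be false. Hence the left and right slots receive the same vertices, and these form a clique of size $h$.
\end{proof}

For the rest of this section, we fix such a system and let $k=4h+1$. The index $k$ has no colour. Let $q_1,\dots,q_k$ be the $k$ smallest primes larger than $k$. Let $\pi_1,\dots,\pi_4$ be the four smallest primes larger than both $k\max_jq_j$ and $2k(V+2)$. Let $U$ be the product of these $k+4$ primes. It is odd, and by Bertrand's postulate it is at most $V^4$ times a computable function of $k$.

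We call a labelled vector $m$ \emph{coloured} if, for each colour $c$, we have $m_i\equiv1\pmod{\pi_c}$ for the indices of colour $c$, and $m_i\equiv0\pmod{\pi_c}$ for all other indices.

\begin{lemma}\label{lem:selector}
Let $J$ be a set of indices of distinct colours, and let $a_i\in\{1,\dots,V+2\}$ for $i\in J$. We can compute a multiple $x\in(0,1)$ of $1/U$ such that the values $\theta_i=\{m_ix\}$ are the same for all coloured vectors $m$, and
\[
\theta_i=1-\frac{a_i}{\pi_{\chi(i)}}\quad\text{for }i\in J,
\qquad\qquad
0<\theta_i<\frac12\quad\text{for }i\notin J.
\]
\end{lemma}
\begin{proof}
Let $x$ be the fractional part of $\sum_{j\notin J}b_j/q_j-\sum_{i\in J}a_i/\pi_{\chi(i)}$, for integers $b_j$ to be chosen. All coloured vectors agree modulo $U$, so the values $\theta_i$ do not depend on $m$. For $i\in J$, they are as claimed. Changing $b_j$ affects only $\theta_j$, which moves in steps of $1/q_j<1/2$ modulo $1$. We can therefore place each $\theta_j$ with $j\notin J$ in $(0,1/2)$. Since $\theta_k>0$, we have $x\neq0$.
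\end{proof}

\subsection{Choosing the frequencies}\label{sec:freq}
\begin{theorem}\label{thm:w1}
The periodic matching problem is W[1]-hard with parameter $k$, even for almost regular instances encoded in unary.
\end{theorem}
\begin{proof}
Let $N$ be the least integer with $N\geq U\max_c\pi_c$ such that $N\equiv1\pmod{q_j}$ for all $j$ and $N\equiv h\pmod{\pi_c}$ for all $c$. We describe tests for a composition $m$ of $N$ and then apply Lemma~\ref{lem:tests}. We start with the tests of Lemma~\ref{lem:labels}, so we may assume that $m$ is labelled.

Fix a colour $c$ and let $\rho_j=m_j\bmod\pi_c$. We add the test $\Phi_m(1/\pi_c)\leq h/\pi_c$, which holds exactly when $\sum_j\rho_j=h$. In that case $\rho_j/\pi_c<1/q_j$ for all $j$, and so for each $i$
\[
\Phi_m\Bigl(\sum_{j\neq i}\frac1{q_j}-\frac1{\pi_c}\Bigr)=\sum_{j\neq i}\frac1{q_j}-\frac h{\pi_c}+[\rho_i>0].
\]
Thus one lower test expresses $\rho_i>0$, and we add it for each of the $h$ indices of colour $c$. Taken over all four colours, these tests hold exactly when $m$ is coloured.

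For a coloured composition, define $y_i=\lfloor\pi_{\chi(i)}m_i/(2N)\rfloor$ for $i<k$. Take $J$, $a_i$, $x$ and $\theta_i$ as in Lemma~\ref{lem:selector}. Since $0<m_i/(2N)<1/2$, we have $\theta_i+m_i/(2N)\geq1$ if and only if $i\in J$ and $y_i\geq a_i$. Therefore
\[
\Phi_m\Bigl(x+\frac1{2N}\Bigr)=\sum_{i=1}^k\theta_i+\frac12-\sum_{i\in J}[y_i\geq a_i].
\]
A clause of the first form says that the last sum is at least $1$, which is an upper test. A clause of the second form says that $\sum_{i\in J}[y_i\geq a_i+1]\leq|J|-1$, which is a lower test. We add these tests for all clauses.

\medskip\noindent\emph{Time complexity.} All denominators are at most $D=2NU$. Hence $n$, $T$ and the running time are bounded by $f(k)V^{O(1)}$ for a computable function $f$, and $k=4h+1$.

\medskip\noindent\emph{Correctness.} A composition that passes all tests gives a solution of the threshold system, and hence a clique. Conversely, a clique gives a solution $y$ with values in $\{1,\dots,V\}$. For $i<k$, the interval
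\[
\bigl[\,2Ny_i/\pi_{\chi(i)},\ 2N(y_i+1)/\pi_{\chi(i)}\bigr)
\]
is longer than $U$ and is contained in $(0,N/k)$. We choose $m_i$ in it with the residue modulo $U$ that a coloured vector requires. Then $m_k=N-\sum_{i<k}m_i$ is positive, and it has the required residue by the choice of $N$. This composition passes all tests.
\end{proof}

\subsection{Choosing the offsets}\label{sec:offsets}
In the \emph{offset problem}, the frequencies $n_1,\dots,n_k$ are part of the input, and the cost is minimised over the offsets only.

\begin{theorem}\label{thm:offsets}
The offset problem is W[1]-hard with parameter $k$. Under ETH, it cannot be solved in $f(k)(n+T)^{o(k)}$ time for any computable function $f$.
\end{theorem}
\begin{proof}
Choose a coloured vector $m$ with odd entries in $\{1,\dots,2U\}$, and let $N=\sum_im_i$. Set $P=4U$, $T=2P$ and $n_i=2m_i$. Write $\varphi_i=\mu_i/\lambda_i\in(0,1]$. Since $\lambda_i=P/m_i\geq2$, every value $\varphi_i\in[1/2,1]$ is feasible. In every solution, $0<\tau_j\leq P$ and $\tau_{N+j}=P+\tau_j$ for $1\leq j\leq N$.

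Let $x\in(0,1)$ be such that all values $\theta_i=\{m_ix\}$ are positive, and let $L=\sum_i\lfloor m_ix\rfloor\leq N-k$. Stream $i$ has $\lfloor m_ix\rfloor+[\varphi_i\leq\theta_i]$ points up to time $xP$. It has $\lfloor m_ix\rfloor+[\varphi_i<\theta_i]$ points strictly before that time. Hence, for $0\leq b<k$,
\begin{align}
\tau_{L+1}\leq xP&\iff\varphi_i\leq\theta_i\text{ for some }i,\label{eq:some}\\
\tau_{L+b+1}\geq xP&\iff\varphi_i<\theta_i\text{ for at most }b\text{ indices }i.\label{eq:few}
\end{align}

We collect bounds of these two kinds. First, we take~\eqref{eq:few} with $x=1/2$ and $b=0$, which says that $\varphi_i\geq1/2$ for all $i$. Next, for each clause we take $x$ from Lemma~\ref{lem:selector}. We use~\eqref{eq:some} for a clause of the first form, and~\eqref{eq:few} with $b=|J|-1$ for a clause of the second form. All values $xP$ are integers.

For $1\leq j\leq N$, let $u_j$ be the minimum of $P$ and the collected upper bounds on $\tau_j,\dots,\tau_N$. Let $l_j$ be the maximum of $0$ and the collected lower bounds on $\tau_1,\dots,\tau_j$. The arrival times are $t_j=u_j$ and $t_{N+j}=P+l_j$. They are non-decreasing and lie in $\{1,\dots,T\}$.

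\medskip\noindent\emph{Time complexity.} We have $n\leq4kU$ and $T=8U$, and the construction takes $f(k)V^{O(1)}$ time for a computable function $f$. As $k=4h+1$ is linear in $h$, both statements follow once the reduction is shown to be correct.

\medskip\noindent\emph{Correctness.} Every solution satisfies
\[
C(\Gamma)=\sum_{j=1}^N\bigl(|u_j-\tau_j|+|\tau_j-l_j|\bigr)\geq\sum_{j=1}^N(u_j-l_j).
\]
Equality holds exactly when $l_j\leq\tau_j\leq u_j$ for all $j$, that is, when all collected bounds hold.

Define $y_i=\pi_{\chi(i)}(1-\varphi_i)$ for $i<k$. Suppose that $\varphi_i\geq1/2$ for all $i$, and consider a clause. An index $i\notin J$ has $\varphi_i>\theta_i$, so it plays no role in~\eqref{eq:some} and~\eqref{eq:few}. For $i\in J$, the condition $\varphi_i\leq\theta_i$ means $y_i\geq a_i$, and the condition $\varphi_i<\theta_i$ means $y_i>a_i$. Thus each clause is equivalent to its bound.

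Equality therefore yields a real solution of the threshold system, and hence a clique. Conversely, a clique yields a solution with values in $\{1,\dots,V\}$. The corresponding values $\varphi_i$ lie in $[1/2,1]$, and together with $\varphi_k=1$ they attain equality.
\end{proof}

\section{Recognizing perfect fits}\label{sec:zero}
We finally ask whether the arrivals can be reproduced exactly. Section~\ref{sec:cosets} characterizes the solutions of cost zero, and Section~\ref{sec:inapprox} derives the inapproximability result.

\subsection{Characterizing solutions of cost zero}\label{sec:cosets}
We identify $\{1,\dots,T\}$ with the cyclic group $\mathbb Z_T$.

\begin{lemma}\label{lem:cosets}
Suppose that the arrival times are distinct. Then $\OPT=0$ if and only if the set of arrival times can be partitioned into $k$ cosets of subgroups of $\mathbb Z_T$.
\end{lemma}
\begin{proof}
In a solution of cost zero, all matching points are integers. Each $\lambda_i$ is either $T$ or the difference of two matching points, so it is an integer, and it divides $T$. Stream $i$ is then a full residue class modulo $\lambda_i$, which is a coset. Conversely, every coset is a residue class modulo a divisor $\lambda$ of $T$. It forms a stream with periodicity $\lambda$ and offset in $\{1,\dots,\lambda\}$.
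\end{proof}

\subsection{Hardness of approximation}\label{sec:inapprox}
\begin{theorem}\label{thm:zero}
When $k$ is part of the input, deciding whether $\OPT=0$ is strongly NP-complete, even for distinct arrival times. Consequently, unless $\mathrm P=\mathrm{NP}$, no algorithm with running time polynomial in $n$ and $T$ has a finite approximation ratio.
\end{theorem}
\begin{proof}
The frequencies and the integer offsets form a certificate, so the problem is in NP. We reduce from the question whether a cubic graph on $\{1,\dots,\nu\}$ has an independent set of size $h$, where $1\leq h\leq\nu$. We replace each edge by two opposite arcs and number the arcs $1,\dots,3\nu$.

Choose primes with $7\nu<p\leq14\nu$, $p<q<6p/5$ and $q<r<6q/5$. Then $r-q<6p/25$, so the number
\[
\gamma=(p-1)-3(r-q)
\]
satisfies $0<\gamma\leq2(q-1)$. Let $T=pqr$ and identify $\mathbb Z_T$ with $\mathbb Z_q\times\mathbb Z_r\times\mathbb Z_p$. The cosets are the points, the axis-parallel lines, the axis-parallel planes and the whole grid. Writing $*$ for a free coordinate, we define for each vertex $v$ and each arc $a=(u,v)$ the lines
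\[
L_v=(v,v,*),\qquad A_a=(*,u,a),\qquad B_a=(v,*,a).
\]
They have $p$, $q$ and $r$ points, respectively. Among these $7\nu$ lines, the only intersecting pairs are $(L_u,A_a)$, $(A_a,B_a)$ and $(B_a,L_v)$ for the arcs $a=(u,v)$. The set $X$ of arrival times is the union of the lines, so $n=\nu p+3\nu(q+r-3)$. We set
\[
Z=3\nu(r-1)+\gamma h\qquad\text{and}\qquad k=n-Z.
\]
Since $\gamma h\leq\nu p$, we have $1\leq k\leq n$.

\medskip\noindent\emph{Time complexity.} We have $n\leq T=O(\nu^3)$, so the reduction is polynomial also in unary encoding.

\medskip\noindent\emph{Correctness.} An axis-parallel line other than the $7\nu$ listed ones meets each of them in at most one point. It has more than $7\nu$ points, so it is not contained in $X$. A plane contains more than $7\nu$ axis-parallel lines, so it is not contained in $X$ either. A partition of $X$ into cosets therefore consists of disjoint listed lines and single points. We say that a line with $s$ points \emph{saves} $s-1$. The number of parts is $n$ minus the total saving.

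Let $I$ be an independent set of size $h$. We take $L_v$ for all $v\in I$. For each arc $a=(u,v)$, we take $A_a$ if $v\in I$, and $B_a$ otherwise. These lines are disjoint. Exactly $3h$ arcs end in $I$, so the lines save $h(p-1)+3\nu(r-1)-3h(r-q)=Z$. The partition has exactly $k$ parts, and $\OPT=0$ by Lemma~\ref{lem:cosets}.

Conversely, consider a partition into at most $k$ cosets. Let $I$ be the set of vertices $v$ for which $L_v$ is a part, and let $e(I)$ be the number of edges inside $I$. For an arc $a=(u,v)$, at most one of $A_a$ and $B_a$ is a part. The arc thus saves at most $r-1$. It saves at most $q-1$ if $v\in I$, and nothing if $u,v\in I$. Hence
\[
Z\leq3\nu(r-1)+\gamma|I|-2(q-1)e(I)\leq3\nu(r-1)+\gamma\bigl(|I|-e(I)\bigr).
\]
It follows that $|I|-e(I)\geq h$. Deleting one endpoint of each edge inside $I$ leaves an independent set of size at least $h$.

Finally, an algorithm with a finite approximation ratio returns a solution of cost zero exactly when $\OPT=0$.
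\end{proof}

The proof applies without change if solutions may use at most $k$ streams.

\section{Conclusions}\label{sec:conclusions}
We have answered the question of~\cite{golak} on the complexity of the periodic matching problem. With $k$ as part of the input, it is strongly NP-hard, and it has no polynomial-time approximation unless $\mathrm P=\mathrm{NP}$. It is W[1]-hard with parameter $k$. Under SETH, the exponent of its running time is at least $k-1$ for every fixed $k\geq3$.

For practice, these results indicate that the steep growth of the running time in $k$ is not peculiar to one enumeration algorithm. In the worst case it persists when the traffic is almost regular, and also when the periodicities are known. Our instances are constructed, however, and they do not rule out fast methods for recorded traffic.

Two theoretical questions remain. The first is the exact exponent for general instances, which under SETH lies between $k-1$ and $2k$. In particular, we do not know whether $O(n^k)$ time can be achieved on all instances. The second is whether a $(1+\varepsilon)$-approximation can be computed in $f(k,\varepsilon)\,n^{O(1)}$ time, which none of our bounds excludes.

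\end{document}
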